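# Critical depth and $N\log^*N$ solving time in a perceptron with binary synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a perceptron with $N$ binary synapses which learns a noiseless binary teacher on-line from independent uniform $\pm1$ patterns, using hidden synaptic variables bounded by $c\sqrt N$. We consider the SBPI algorithm with secondary threshold 2, and the clipped perceptron with reinforcement (CP+R) at a fixed fraction, less than one, of the rate $\sqrt{2/(\pi N)}$. We prove that both have an explicit critical depth $c^*$. If $c<c^*$ and the hidden variables start uniformly at random, the error rate stays bounded away from zero for a time exponential in $\sqrt N$. If $c>c^*$, the time needed to recover the teacher exactly is asymptotic to an explicit constant times $N\log^*N$, where $\log^*$ is the iterated logarithm. At depths of order $\sqrt N$ or more, this order cannot be improved by adding to the clipped perceptron any schedule of single-level transitions of rate $O(N^{-1/2})$. However, if the step size grows with the time since the last error and $c$ is a large constant, the expected solving time has the optimal order $N$, from every initial state.

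## 1 Introduction

A perceptron with binary synapses is among the simplest models of a neuron with switch-like connections. In the generalization problem it receives random patterns labelled by a teacher of the same kind, and must reproduce the teacher's $N$ weights. This takes at least about $N$ examples, and statistical mechanics predicts that $1.245N$ suffice if all of them are stored [7]. For biological modelling and for hardware, the question is how close one can get when each pattern is seen once, each synapse has a limited number of internal states, and the output is computed from the binary weights alone.

The classical on-line methods leave this question open. The clipped Hebb rule has an error which decays exponentially in the number of examples per synapse [6], which corresponds to a solving time of order $N\log N$. Clipping a continuous perceptron is predicted to give $N\sqrt{\log N}$ [14, 15], but this requires an auxiliary continuous device, as does the Bayesian method of [16]. Kinzel and Urbanczik [10] studied the Hebb rule with a number of levels proportional to $\sqrt N$. They found that its final overlap is smaller than one for every value of the proportionality constant.

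The Stochastic Belief-Propagation-Inspired (SBPI) algorithm [2] adds to the clipped perceptron (CP) a rare meta-plastic transition, which strengthens the current value of a synapse. Baldassi [1] studied it in a mean-field approximation. For unbounded hidden variables and one choice of the parameters, he obtained a solving time of order $N\sqrt{\log N}$. He also reduced SBPI to a simpler algorithm, CP+R, which was later used in multi-layer networks [3]. Bounded hidden variables were examined by simulation, which showed that a tight bound impairs learning while a moderate one can accelerate it.

The same ingredients appear in the training of quantized networks. CP is a single-neuron form of straight-through training [4], and reinforcement resembles the damping of weight oscillations [13]. For a related two-layer model without reinforcement, sample bounds of order $N^2$ and $N^4$ are proved in [8].

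Here we analyse the bounded case for the stochastic process itself, down to the last wrong synapse. Throughout, the patterns are fresh and uniform, the labels are noiseless, and SBPI has secondary threshold 2. Let the hidden variables be bounded by $c\sqrt N$, and let the reinforcement rate be asymptotic to $\kappa\sqrt{2/(\pi N)}$, with $0<\kappa<1$. We find a discontinuous transition at an explicit depth $c^*(\kappa)$. Below it, a student with uniformly random initial hidden variables remains trapped at a positive error rate for a time exponential in $\sqrt N$. Without reinforcement this happens for every $c$. Above it, for every initial state independent of the teacher, the solving time satisfies
$$
T=(1+o(1))\,\sqrt{\frac\pi8}\;\frac{c}{1-\kappa}\;N\log^*N
$$
in probability. Here $\log^*N$ is the number of times the logarithm must be applied to $N$ to obtain a value at most 1.

The mechanism is as follows. The dominant noise on the synapses comes from the student's own errors. If a fraction $\varepsilon$ of the synapses is wrong, the error rate is of order $\sqrt\varepsilon$. The wrong synapses, however, drift towards the right value at a speed which does not vanish with $\varepsilon$. When the depth is bounded, this drift corrects them in a time of order $N$, except for a fraction exponentially small in $1/\sqrt\varepsilon$. Each such period therefore exponentiates $1/\varepsilon$.

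We also show that no other schedule of rare single-level transitions improves the order $N\log^*N$ at these depths. A variable step size, controlled by one counter in the neuron, does improve it. For large constant $c$ it gives expected time $O(N)$, and the result extends to tree networks with a fixed number of layers.

The drift and diffusion coefficients we use are those found in [1]. The test-function method of Sect. 4 is standard for mean-field limits (see [17] for on-line learning). Tower recursions leading to $\log^*$ are known in other settings, such as parallel load balancing [12].

The paper is organized as follows. Sects. 2 and 3 define the algorithms and the problem. Sects. 4 and 5 relate the histogram of the hidden variables to a diffusion. Sect. 6 establishes the critical depth and Sect. 7 the solving time. Sect. 8 treats other schedules and unbounded hidden variables, and Sect. 9 the linear-time algorithm. The last section is a summary.

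## 2 The learning algorithms

Let $N$ be odd. Synapse $i$ has an odd integer hidden variable $h_i\in[-K,K]$ and weight $w_i=\operatorname{sign}h_i$. The *depth* $K$ is odd or infinite. On a pattern $\xi\in\{\pm1\}^N$ with desired output $\sigma_D$, the device outputs $\sigma=\operatorname{sign}(w\cdot\xi)$. Let $I=1$ if $\sigma\ne\sigma_D$, and $I=0$ otherwise. The update is
$$
h_i\to[h_i+D_i]_K,\qquad D_i=2I\sigma_D\xi_i+2w_iR_i, \tag{1}
$$
where $[\cdot]_K$ denotes truncation to $[-K,K]$. Put
$$
\mu=\mu_N=2^{-(N-1)}\binom{N-1}{(N-1)/2}.
$$
Then $\sqrt{2/(\pi N)}\le\mu\le N^{-1/2}$ and $\mu\sim\sqrt{2/(\pi N)}$. The algorithms differ in the reinforcement variables $R_i$.

1. **CP:** $R_i=0$.
2. **CP+R:** the $R_i$ are independent Bernoulli variables of mean $p_r=\kappa\mu$.
3. **SBPI** (secondary threshold $\theta_m=2$): if $\sigma_D\,w\cdot\xi=1$, then with probability $p_s=2\kappa$ we set $R_i=1$ for the synapses with $w_i=\sigma_D\xi_i$. In all other cases $R_i=0$.

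The parameter $\kappa$ is fixed as $N\to\infty$, and equals $k/4$ in the notation of [1]. CP is the case $\kappa=0$. For SBPI we have $\kappa\le1/2$, and the case $\kappa=1/2$ is called BPI.

## 3 Definition of the generalization problem

The teacher $w^T$ is uniform in $\{\pm1\}^N$ and independent of the initial state $h(0)$. At each step a fresh uniform pattern is drawn, and $\sigma_D=\operatorname{sign}(w^T\cdot\xi)$. Synapse $i$ is *wrong* if $w_i\neq w_i^T$. Let $m(t)$ be the number of wrong synapses after $t$ steps. The solving time is
$$
T=\min\{t:m(t)=0\}.
$$
Under the algorithms of Sect. 2, the weights do not change after time $T$.

We multiply $h_i$ and $\xi_i$ by $w_i^T$, so that the teacher becomes $(1,\dots,1)$ and the wrong synapses are those with $h_i<0$. Let $\mathbb E_t$ denote expectation given the teacher, the initial state and the first $t$ steps. The error rate and the drifts are
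$$
p_e(t)=\mathbb E_tI,\qquad b_i=\mathbb E_tD_i .
$$

Some of our results hold for a wider class. A rule of the form (1) is *weak* if the $R_i\in\{-1,0,1\}$ are functions of the initial state, of all the labelled patterns seen so far and of auxiliary randomness, and if $\mathbb E_t|R_i|\le BN^{-1/2}$ for a constant $B$. The rates may thus depend on the time, on the synapse and on past errors. The three algorithms above are weak.

We write $C$ and $\gamma$ for positive constants independent of $N$, which may change from line to line. "With high probability" means with probability tending to 1 as $N\to\infty$. We use Freedman's inequality [5]: if a martingale $M$ starts at 0, has increments bounded by $a$ in modulus, and has predictable quadratic variation $Q$, then
$$
\mathbb P\big(\exists t:\ |M_t|\ge x,\ Q_t\le\omega\big)\le2\exp\Big(-\frac{x^2}{2\omega+2ax/3}\Big). \tag{2}
$$

**Lemma 1.** *For every rule and every fixed $\varepsilon>0$, with high probability $|m(t)/N-1/2|\le\varepsilon$ for all $t\le\varepsilon^2N$. Moreover, $\mathbb P(T\le t)\le2^{t+1-N}$ for all $t$.*

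*Proof.* In the original variables, fix the initial state, the patterns and the auxiliary randomness. These are independent of the teacher. As the labels vary, fewer than $2^{t+1}$ weight vectors can occur up to time $t$. Each equals the teacher with probability $2^{-N}$. By Hoeffding's inequality, each violates $|m/N-1/2|\le\varepsilon$ with probability at most $2e^{-2\varepsilon^2N}$. Both claims follow from a union bound. ∎

## 4 Histogram dynamics

We start with a single step. Put
$$
v_-=2(1-\kappa)\mu,\qquad v_+=2\kappa\mu,\qquad v=\min(v_-,v_+).
$$

**Lemma 2.** *The following statements hold at every time.*

*(a) $\mathbb E_t[2I\sigma_D\xi_i]=\mu(1-w_i)$.*

*(b) $m/(2N)\le p_e\le\sqrt{2m/N}$, and $p_e\ge\mu$ if $m\ge1$. Uniformly in $m$,*
$$
p_e=\tfrac2\pi\arcsin\sqrt{m/N}+o(1). \tag{3}
$$

*(c) For CP+R, $b_i=v_\pm$ when $w_i=\pm1$. For SBPI, $\mathbb E_tR_i\le\mu$ and $b_i=v_\pm+\beta_i$, where*
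$$
0\le\beta_i\le\min\{v,\,(m(N-m))^{-1/2}\}.
$$
*In particular, $N\beta_i^2\le4p_e$ whenever $m\ge\sqrt N$.*

*Proof.* (a) We have $2I\sigma_D=\sigma_D-\sigma$, and $\mathbb E[\xi_i\operatorname{sign}(w\cdot\xi)]=\mu w_i$ for every binary $w$.

(b) Let $S_-$ and $S_+$ be the sums of the inputs over the wrong and the correct synapses. An error occurs exactly when $|S_+|<|S_-|$. Given $S_-$, at most $|S_-|$ values of $S_+$ satisfy this inequality. A sum of $n$ uniform signs takes any given value with probability at most $(n+1)^{-1/2}$. Hence $p_e\le\sqrt{m/(N-m+1)}$. This gives the upper bound for $m\le N/2$, and the bound is trivial otherwise.

By (a), $\mathbb E_t[I\sigma_D\xi_i]=\mu$ for a wrong synapse, so $p_e\ge\mu$ if $m\ge1$. Summing over the wrong synapses and using the Cauchy–Schwarz inequality gives $\mu m\le\sqrt{p_em}$. Thus $p_e\ge\mu^2m\ge m/(2N)$. Formula (3) follows from the central limit theorem for $(S_-,S_+)/\sqrt N$, applied along any subsequence on which $m/N$ converges.

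(c) The CP+R case follows from (a). In SBPI, synapse $i$ is eligible for reinforcement exactly when $\sum_{j\ne i}w_j\xi_j=0$ and $\sigma_D\xi_i=w_i$. The first event has probability $\mu$ and does not involve $\xi_i$. Given the other inputs, $\sigma_D\xi_i$ is a uniform sign, unless $\sum_{j\ne i}\xi_j=0$, in which case it equals 1.

Let $\rho_i\le\mu$ be the probability that both sums vanish. Then $\mathbb E_tR_i=\kappa(\mu+w_i\rho_i)$, and so $\beta_i=2\kappa\rho_i\le v_+=v$. The two sums vanish exactly when the sums over the wrong and over the correct synapses other than $i$ both vanish. Hence $\rho_i\le(m(N-m))^{-1/2}$. Finally, if $\sqrt N\le m\le N/2$ then $N\beta_i^2\le2/m\le2m/N\le4p_e$, and if $m>N/2$ then $N\beta_i^2\le1\le4p_e$. ∎

We describe the histogram through the averages $\langle f\rangle_t=N^{-1}\sum_if(h_i(t))$. Call $f:\mathbb R\to\mathbb R$ *regular* if $|f'|\le CN^{-1/2}$, $|f''|\le CN^{-1}$, and $f''$ has Lipschitz constant at most $CN^{-3/2}$.

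**Lemma 3.** *Consider a weak rule, and a regular function $f$ determined by the history up to time $t$. Then*
$$
\frac1N\sum_if(h_i+D_i)=\langle f\rangle_t+\frac1N\sum_i\big[b_if'(h_i)+2p_ef''(h_i)\big]+\zeta_t+O(N^{-3/2}), \tag{4}
$$
*where $\mathbb E_t\zeta_t=0$. For any sequence of such functions, and for $\varepsilon\le1\le A$,*
$$
\mathbb P\Big(\max_{n\le AN}\Big|\sum_{t<n}\zeta_t\Big|>\varepsilon\Big)\le2\exp\big(-\gamma\varepsilon^2\sqrt N/A\big). \tag{5}
$$
*The same holds with $\langle f\rangle_{t+1}$ on the left of (4) if $f$ is symmetric about both points $\pm(K+1)$.*

*Proof.* Let $\zeta_t$ be the left side of (4) minus its conditional mean. Then (4) is Taylor's formula, since $|D_i|\le4$ and $\mathbb E_tD_i^2=4p_e+O(N^{-1/2})$. Clearly $|\zeta_t|\le CN^{-1/2}$. The left side of (4) also equals
$$
\langle f\rangle_t+\frac{2I\sigma_D}N\sum_if'(h_i)\xi_i+\frac2N\sum_if'(h_i)w_iR_i+O(N^{-1}).
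$$
The second term has second moment $O(N^{-2})$, because the inputs are orthonormal. The square of the third is at most $CN^{-2}\sum_i|R_i|$, which has mean $O(N^{-3/2})$. So $\mathbb E_t\zeta_t^2\le CN^{-3/2}$, and (2) gives (5).

If $f$ is symmetric about $\pm(K+1)$, truncation does not change $f(h_i+D_i)$ when $|D_i|\le2$. When $|D_i|=4$, which requires $R_i\neq0$, it changes this value by $O(N^{-1})$. The correction has mean $O(N^{-3/2})$ and affects none of the estimates. ∎

The lemma applies equally from any starting time, conditionally on the past.

One family of test functions will be used repeatedly. Let $\psi(x)=(1-x_+^4)_+^4$. This is a nonincreasing $C^3$ function, equal to 1 for $x\le0$ and to 0 for $x\ge1$. For a width $\ell$ of order $\sqrt N$, put
$$
Z_t(x)=\frac1N\sum_i\psi\Big(\frac{h_i(t)-x}{\ell}\Big).
$$
This lies between the fraction of synapses with $h_i\le x$ and the fraction with $h_i<x+\ell$.

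A *front* is a path $x_t=x_0+ut$ with $|u|\le N^{-1/4}$. Write $f_t(h)=\psi((h-x_t)/\ell)$. Applying (4) to $f_{t+1}=f_t(\cdot-u)$ and expanding in $u$, we obtain
$$
Z_{t+1}(x_{t+1})-Z_t(x_t)=\frac1N\sum_i\big[(b_i-u)f_t'(h_i)+2p_ef_t''(h_i)\big]+\zeta_t+O(N^{-3/2}). \tag{6}
$$
This holds when $[x_{t+1},x_{t+1}+\ell]\subset[-K,K]$, since truncation then has no effect on $f_{t+1}$. If we only know that $x_{t+1}+\ell\le K$, then (6) holds with "$\le$", because truncation at $-K$ can only decrease $f_{t+1}$.

## 5 Continuous limit

In this section and the next, the algorithm is CP+R or SBPI, with $0\le\kappa<1$ and $K/\sqrt N\to c\in(0,\infty)$. We use the variable $x=h/(K+1)\in[-1,1]$, and evaluate $\langle\cdot\rangle_t$ in this variable.

### 5.1 Stationary profiles

Eq. (4) suggests measuring time by the accumulated error rate,
$$
V(t_0,t)=\sum_{t_0\le j<t}\frac{2p_e(j)}{(K+1)^2}.
$$
With this clock the diffusion coefficient is 1 and the drift is $(K+1)b_i/(2p_e)$. Let $a(x)=1-\kappa$ for $x<0$ and $a(x)=\kappa$ for $x\ge0$. For fixed $p>0$,
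$$
\frac{(K+1)v_\pm}{2p}\to y(p)\,a(\pm1),\qquad y(p)=\sqrt{\frac2\pi}\,\frac cp . \tag{7}
$$
The reflecting diffusion on $[-1,1]$ with generator $\partial_x^2+y\,a(x)\partial_x$ has stationary density proportional to $e^{y\,a(x)x}$. Its mass $q_-(y)$ on the negative side is at most $1/2$, and satisfies
$$
\frac{q_-(y)}{1-q_-(y)}=r_\kappa(y):=\frac{\kappa\,(1-e^{-(1-\kappa)y})}{(1-\kappa)\,(e^{\kappa y}-1)},
$$
where $r_0(y)=(1-e^{-y})/y$. In view of (3), the error rate corresponding to this profile is
$$
\Phi(p)=\tfrac2\pi\arcsin\sqrt{q_-(y(p))}.
$$
We define the **critical depth** by
$$
c^*(\kappa)=\sqrt{\frac2\pi}\ \sup_{y>0}\ y\arctan\sqrt{r_\kappa(y)}. \tag{8}
$$
Substituting $p=c\sqrt{2/\pi}/y$ gives
$$
\sup_{p>0}\frac{\Phi(p)}p=\frac{c^*(\kappa)}c. \tag{9}
$$
The critical depth is finite for $0<\kappa<1$, while $c^*(0)=\infty$. Numerically, $c^*\approx1.57$, $1.35$ and $1.13$ for $\kappa=0.2$, $0.3$ and $0.5$.

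### 5.2 Comparison with a diffusion

With the clock $V$, a lower error rate means a stronger drift towards the teacher. This monotonicity allows us to compare the process with linear equations.

Call $(\alpha,\chi)$ a *smooth pair* if both are smooth functions on $[-1,1]$ which are constant near each endpoint, $\alpha\ge0$, and $\chi$ is nonincreasing with values in $[0,1]$. Let $\phi$ solve
$$
\partial_s\phi=\phi''+\alpha\phi',\qquad\phi'(s,\pm1)=0,\qquad\phi(0,\cdot)=\chi,
$$
and let $\nu$ be the probability measure with density proportional to $\exp\int_0^x\alpha$. We use the following standard facts.

- The solution is smooth on $[0,\infty)\times[-1,1]$, since the compatibility conditions of all orders hold [11, Ch. IV].
- We have $\phi(s,x)=\mathbb E_x\chi(X_s)$, where $X$ is the reflecting diffusion with generator $\partial_x^2+\alpha\partial_x$. In particular $\phi'\le0$ and $\int\phi(s,\cdot)\,d\nu=\int\chi\,d\nu$.
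- As $s\to\infty$, $\phi(s,x)\to\int\chi\,d\nu$, uniformly in $x$ and over all smooth pairs. Indeed, copies of $X$ started at $-1$ and at $1$ meet before the first of them reaches $1$, and this hitting time is stochastically largest when $\alpha=0$.

**Lemma 4.** *Fix a smooth pair and $A,\varepsilon>0$. For each $t_0$, except with probability $e^{-\gamma\sqrt N}$ for large $N$, the following holds for all $t\in[t_0,t_0+AN]$. If*
$$
(K+1)\,b_i\ge2p_e\,\alpha\big(h_i/(K+1)\big)\quad\text{for all }i\text{ and all times in }[t_0,t), \tag{10}
$$
*then $\langle\chi\rangle_t\le\langle\phi(V(t_0,t),\cdot)\rangle_{t_0}+\varepsilon$. If (10) holds with "$\le$" instead, then $\langle\chi\rangle_t\ge\langle\phi(V(t_0,t),\cdot)\rangle_{t_0}-\varepsilon$.*

*Proof.* On this interval $V(t_0,t)$ is bounded by a constant. Fix a multiple $V^*$ of $1/N$ in a slightly larger bounded range. Put $g_j=\phi(V^*-V(t_0,j),\cdot)$ for as long as $V(t_0,j)\le V^*$.

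The function $g_{j+1}$ is known at time $j$. Extended by reflection and regarded as a function of $h$, it is regular. Moreover,
$$
g_{j+1}-g_j=-\frac{2p_e(j)}{(K+1)^2}\big(g_{j+1}''+\alpha g_{j+1}'\big)+O(N^{-2}).
$$
Writing $x_i=h_i(j)/(K+1)$, Lemma 3 gives
$$
\langle g_{j+1}\rangle_{j+1}-\langle g_j\rangle_j=\frac1N\sum_i\frac{(K+1)b_i-2p_e\alpha(x_i)}{(K+1)^2}\,g_{j+1}'(x_i)+\zeta_j+O(N^{-3/2}).
$$
Since $g_{j+1}'\le0$, the sum is nonpositive under (10) and nonnegative under the reverse inequality. By (5), outside an event of the stated probability, the partial sums of the $\zeta_j$ are at most $\varepsilon/2$ in modulus for all the $O(N)$ values of $V^*$. Now sum over $t_0\le j<t$, taking for $V^*$ the smallest grid point not below $V(t_0,t)$. ∎

The simulations in [1] start from $h_i=\pm1$, that is, from the origin in the variable $x$. The next lemma deals with this case. We say that smooth pairs *approximate* $(ya,\mathbf 1_{x<0})$ if they converge to it boundedly and almost everywhere. This implies that $\int\chi\,d\nu\to q_-(y)$.

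**Lemma 5.** *Let $\kappa\le1/2$ and $y,s_0>0$. Along any sequence of smooth pairs approximating $(ya,\mathbf 1_{x<0})$,*
$$
\liminf\ \inf_{s\ge s_0}\phi(s,0)\ge q_-(y).
$$

*Proof.* Along any such sequence, $\phi(s,0)$ converges to $\mathbb P_0(X_s<0)$, where $X$ has drift $ya$. The convergence is uniform for $s\ge s_0$. For bounded $s$, this follows from Girsanov's formula and the boundedness of the density of reflecting Brownian motion at times $s\geq s_0$. For large $s$, it follows from the uniform convergence to equilibrium. It is therefore enough to treat one sequence.

Obtain $\alpha$ and $\chi$ by convolving $ya$ and $\mathbf 1_{x<0}$ with an even mollifier of small support. Then $\alpha'$ and $\chi'$ are even, and $\alpha$ is nonincreasing because $\kappa\le1/2$. The function
$$
U=-\phi'\exp\Big(\frac12\int_0^x\alpha\Big)\ge0
$$
vanishes at $\pm1$ and satisfies $\partial_sU=U''+PU$, with $P=\alpha'/2-\alpha^2/4$.

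For $x\in[0,1]$ we have $P(x)\ge P(-x)$. Hence $\tilde U(s,x)=U(s,x)-U(s,-x)$ satisfies $\partial_s\tilde U\ge\tilde U''+P\tilde U$ on this interval. It vanishes at $x=0$ and $x=1$, and is nonnegative at $s=0$. The maximum principle gives $\tilde U\ge0$, so $U'(s,0)\ge0$. Consequently,
$$
\partial_s\phi(s,0)=-U'(s,0)-\tfrac12\alpha(0)U(s,0)\le0 .
$$
Thus $\phi(s,0)$ is at least its limit $\int\chi\,d\nu$, which tends to $q_-(y)$ along the sequence. ∎

## 6 Bounded hidden variables: the critical depth

**Theorem 1.** *Consider CP+R or SBPI with $0\le\kappa<1$ and $K/\sqrt N\to c$, where $0<c<c^*(\kappa)$. Assume that either*

*(i) the $h_i(0)$ are independent and uniform over the allowed values, or*

*(ii) $\kappa\le1/2$ and $|h_i(0)|=1$ for all $i$.*

*Let $p>0$ satisfy $\Phi(p)>p$; such a value exists by (9). Then there is $\gamma>0$ such that, with high probability,*
$$
p_e(t)>p\quad\text{for all }t\le e^{\gamma\sqrt N}.
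$$

*Proof.* Put $y=y(p)$ and $q=q_-(y)\le1/2$, and note that $p<\Phi(p)\le1/2$. Choose $\varepsilon>0$ such that $q'=q-3\varepsilon$ is positive and $\frac2\pi\arcsin\sqrt{q'}>p$. By (3), it suffices to show that $m(t)\ge q'N$ throughout.

By Lemma 1, we may assume this for $t\le\varepsilon^2N$. At all later times $V(0,t)$ is then at least a constant $s_0>0$.

Choose a smooth pair with $\chi\le\mathbf 1_{x<0}$ and $\inf(\alpha-ya)>0$, close enough to $(ya,\mathbf 1_{x<0})$ that $\int\chi\,d\nu>q-\varepsilon$. In case (ii), Lemma 5 allows us to require also that $\phi(s,0)\ge q-\varepsilon$ for all $s\ge s_0$.

We first check that the reverse of (10) holds at any time when $m\ge q'N$. At such a time $p_e>p$, so for CP+R the inequality follows from (7). For SBPI there are two cases. If $p_e\ge2p$, we use $b_i\le2v_\pm$. If $p_e<2p$, then $m/N$ is bounded away from both 0 and 1, and so $(K+1)\beta_i\to0$.

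Now let $t>\varepsilon^2N$, and suppose that $m\ge q'N$ at all earlier times. Put $t_0=\max(0,t-AN)$, where $A$ is a large integer. We claim that
$$
\langle\phi(V(t_0,t),\cdot)\rangle_{t_0}\ge q-2\varepsilon. \tag{11}
$$
If $t_0>0$, then $V(t_0,t)\ge2pAN/(K+1)^2$, and (11) follows from convergence to equilibrium when $A$ is large.

If $t_0=0$ and (ii) holds, (11) follows from the choice of the pair. If $t_0=0$ and (i) holds, the initial empirical distribution function is uniformly close to that of the uniform law, with high probability. Since $\phi(s,\cdot)$ is nonincreasing and $\nu$ has a nondecreasing density, for every $s$ we then have
$$
\langle\phi(s,\cdot)\rangle_0\ge\frac12\int_{-1}^1\phi(s,x)\,dx-\varepsilon\ge\int\chi\,d\nu-\varepsilon .
$$
This proves (11).

Lemma 4 now gives $m(t)/N\ge\langle\chi\rangle_t\ge q'$, which completes the induction. A union bound over $t_0$ controls the exceptional events up to time $e^{\gamma\sqrt N}$, for a smaller $\gamma$. ∎

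The residual error does not vanish as $c\uparrow c^*$. For $\kappa>0$ we may take $p=c\sqrt{2/\pi}/y^*$, where $y^*$ attains the supremum in (8). For BPI this tends to about $0.21$.

Above the critical depth, the same comparison drives the error down from every initial state.

**Proposition 6.** *Let $0<\kappa<1$ and $c>c^*(\kappa)$. For every $\varepsilon>0$ there is $A$ such that, with high probability and uniformly over initial states, at some time $t\le AN$ at most $\varepsilon N$ synapses have $h_i<K/2$.*

*Proof.* Divide time into consecutive windows of $n=\lceil5K/(2v)\rceil=O(N)$ steps. In each window, use a front of width $\ell=K/4$ which starts at $-2K$ and moves at speed $v$. Initially $Z=0$. At the end of the window, $Z$ is at least the fraction of synapses below $K/2$.

Since $b_i\ge v$ and $f_t'\le0$, the inequality form of (6), together with (5), bounds this fraction by $C\bar p+\varepsilon/2$ with high probability. Here $\bar p$ is the mean error rate in the window. It therefore suffices to find a window with $\bar p\le p_*$, for a small constant $p_*>0$.

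Suppose that no window before time $AN$ has this property. Then
$$
V(t_0,t)\ge\frac{2p_*(t-t_0-2n)}{(K+1)^2}\qquad(t_0\le t\le AN). \tag{12}
$$
By (9) and continuity, there is $\theta>0$ such that $\Phi(p)<p-\theta$ on $[p_*,1]$. Consider the finitely many levels $p=1,1-\theta,1-2\theta,\dots$ in this interval. For each of them, choose a smooth pair with $\chi\ge\mathbf 1_{x<0}$ and $\sup(\alpha-y(p)a)<0$, and a number $\varepsilon'>0$, such that
$$
\frac2\pi\arcsin\Big(\int\chi\,d\nu+2\varepsilon'\Big)^{1/2}<p-\theta .
$$
By (7), inequality (10) holds whenever $p_e\le p$. Hence Lemma 4, (12), convergence to equilibrium and (3) provide an integer $A_p$, independent of $A$, with the following property: if $p_e\le p$ throughout $[t-A_pN,t)$, then $p_e(t)\le p-\theta$. With high probability, this holds for all levels and all $A_pN\le t\le AN$.

Starting from $p_e\le1$, we conclude that $p_e(t)<p_*$ for $N\sum_pA_p\le t\le AN$. For large $A$ this interval contains a whole window, which is a contradiction. ∎

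## 7 Solving time above the critical depth

**Theorem 2.** *Consider CP+R or SBPI with $0<\kappa<1$ and $K/\sqrt N\to c$, where $c^*(\kappa)<c<\infty$. For any initial state independent of the teacher,*
$$
\frac{T}{N\log^*N}\ \longrightarrow\ \sqrt{\frac\pi8}\;\frac c{1-\kappa}\qquad\text{in probability.}
$$

The constant is the limit of $K/(Nv_-)$. Thus each exponentiation takes the time needed by a wrong synapse to drift from $-K$ to 0.

### 7.1 Upper bound

For later use we allow a gain. That is, we replace $D_i$ in (1) by $\eta_tD_i$, where the integer $\eta_t\in[1,\bar\eta]$ is known at time $t$.

Fix $0<\delta\le1/4$, and assume that $\bar\eta\le\delta K/v$. Call a state *$\varepsilon$-good* if at most $\varepsilon N$ synapses have $h_i<2\delta K$. Every state is 1-good, and an $\varepsilon$-good state with $\varepsilon<1/N$ has no wrong synapses. Put
$$
G_\delta=K/v_-+5\delta K/v .
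$$

**Lemma 7.** *Start from an $\varepsilon$-good state, and let $0<\varepsilon'\le\varepsilon$, $n\ge1$ and $\omega>0$. Let $\tau$ be the minimum of $n$, $T$ and the first time at which $m>2\varepsilon N$. Put*
$$
G=\sum_{t<\tau}\eta_t,\qquad W=\sum_{t<\tau}\eta_t^2\,p_e(t).
$$
*The probability that $T>n$ and that the state at time $n$ is not $\varepsilon'$-good is at most*
$$
\mathbb P(\tau=n,\ G<G_\delta)+\mathbb P(W>\omega)+\frac2{\varepsilon'}\exp\Big(-\frac{\delta^2K^2}{128(\omega+\bar\eta K)}\Big). \tag{13}
$$

*Proof.* Let $M_i(t)=\sum_{j<\min(t,\tau)}\eta_j(D_i-b_i)$. Its increments are at most $8\bar\eta$ in modulus. Before time $T$ we have $\mathbb E_tR_i\le\mu\le p_e$, and so $\mathbb E_tD_i^2\le16p_e$. The predictable quadratic variation of $M_i$ is therefore at most $16W$.

Call synapse $i$ *bad* if $\max_t|M_i(t)|>\delta K/2$. By (2) and Markov's inequality, the last term of (13) bounds the probability that $W\le\omega$ and more than $\varepsilon'N$ synapses are bad. Suppose from now on that at most $\varepsilon'N$ are bad.

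If $i$ is not bad and $t_0\le t\le\tau$, then
$$
h_i(t)\ge\min\Big\{K,\ h_i(t_0)+\sum_{t_0\le j<t}\eta_jb_i(j)\Big\}-\delta K. \tag{14}
$$
Indeed, truncation at $-K$ only increases $h_i$. If the path visits $K$, we start from its last visit and use $b_i\ge0$.

In particular, a synapse which is not bad and starts at or above $2\delta K$ stays positive. Hence $m(\tau)\le(\varepsilon+\varepsilon')N\le2\varepsilon N$, and so $\tau=\min(n,T)$.

Suppose now that $T>n$ and $G\ge G_\delta$. A negative synapse has drift at least $v_-$. By (14), each synapse which is not bad is therefore positive at some time no later than the first time at which the accumulated gain reaches $(1+\delta)K/v_-$. The gain remaining after that time is at least $3\delta K/v$. A second application of (14) gives $h_i(n)\ge2\delta K$. ∎

*Proof of the upper bound in Theorem 2.* Take $\eta_t=1$ and $n=\lceil G_\delta\rceil$. By Lemma 2(b), $W\le\omega:=2n\sqrt\varepsilon$, so the first two terms of (13) vanish. For $\varepsilon\ge1/N$ we have $\omega+K\le CN\sqrt\varepsilon$. With $\varepsilon'=\exp(-\varepsilon^{-1/4})$, the bound (13) is therefore at most
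$$
2\exp\big(\varepsilon^{-1/4}-\gamma\varepsilon^{-1/2}\big).
$$
If $\varepsilon\le\varepsilon_0$ and $\varepsilon_0$ is small enough in terms of $\delta$, this is at most $\varepsilon$, and also $\varepsilon'\le\varepsilon/2$.

By Proposition 6, an $\varepsilon_0$-good state is reached within $AN$ steps with high probability. From the first such time, apply Lemma 7 repeatedly with $\varepsilon_{j+1}=\exp(-\varepsilon_j^{-1/4})$, until $\varepsilon_j<1/N$. The failure probabilities add up to at most $2\varepsilon_0$.

The numbers $Y_j=\varepsilon_j^{-1/4}/8$ satisfy $Y_{j+1}=e^{2Y_j}/8\ge e^{Y_j}$ when $\varepsilon_0$ is small. Hence at most $\log^*N$ stages are needed, and
$$
T\le AN+\lceil G_\delta\rceil\log^*N
$$
with probability at least $1-2\varepsilon_0-o(1)$. Since $G_\delta=(1+O(\delta))K/v_-$, it remains to let $N\to\infty$, then $\varepsilon_0\to0$, and then $\delta\to0$. ∎

### 7.2 Lower bound

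Synapses deep on the wrong side keep causing errors until they have drifted to the origin. In the meantime, these errors leave a smaller group of synapses at the same depth. We use one front for each of the two effects.

**Lemma 8.** *Consider a weak rule, and a front with $[x_t,x_t+\ell]\subset[-K,K]$ for $0\le t\le n$, where $n\le N\log N$. Let $0\le\Lambda\le N$. For large $N$, with probability at least $1-1/N$, the following holds for every $t\le n$. If*
$$
N(b_i-u)_+^2\le\Lambda\,p_e(j)\quad\text{whenever }j<t\text{ and }h_i(j)<x_j+\ell, \tag{15}
$$
*then*
$$
Z_t(x_t)\ge e^{-(C+\Lambda)t/N}Z_0(x_0)-N^{-1/8}.
$$
*The constant $C$ does not depend on $u$ or $\Lambda$.*

*Proof.* On $(0,1)$ write $\psi=g^4$, with $g=1-x^4$. Then
$$
\psi''-\frac{\psi'^2}{2\psi}=4g^2(g'^2+gg'').
$$
This is positive near $x=1$, and elsewhere on $(0,1)$ the function $\psi$ is bounded below. Hence $\psi''\ge\psi'^2/(2\psi)-C_0\psi$ on $(0,1)$, for an absolute constant $C_0$. Outside this interval $\psi'=\psi''=0$.

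Under (15), each nonzero summand in (6) is therefore at least
$$
\frac{p_e\psi'^2}{\ell^2\psi}-\sqrt{\frac{\Lambda p_e}N}\,\frac{|\psi'|}\ell-\frac{2C_0}{\ell^2}\psi\ \ge\ -\lambda\psi,\qquad\lambda=\frac\Lambda{4N}+\frac{2C_0}{\ell^2}\le\frac12 .
$$
Iterating, we obtain
$$
Z_t(x_t)\ge(1-\lambda)^tZ_0(x_0)+\sum_{j<t}(1-\lambda)^{t-1-j}\zeta_j-CnN^{-3/2}.
$$
By summation by parts, the middle term is at most twice the largest partial sum of the $\zeta_j$ in modulus. We conclude by applying (5) with $A=\log N$ and $\varepsilon=N^{-1/8}/4$, and using $1-\lambda\ge e^{-2\lambda}$. ∎

As a first application, let $0<H\le\min(K,\sqrt{N\log N})$, $\ell\le K$ and $t_0=\lfloor N/16\rfloor$. By Lemmas 1 and 2, with high probability $m\ge N/4$ and $p_e\ge1/8$ up to time $t_0$. Move a front from 0 to $-H$ during this period. Condition (15) holds with $\Lambda=C(1+H^2/N)$. Hence, with high probability,
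$$
Z_{t_0}(-H)\ge\tfrac14e^{-C(1+H^2/N)}-N^{-1/8}. \tag{16}
$$

**Proposition 9.** *Consider a weak rule. Let $H\le K$ and $u$ be such that $H/\sqrt N$ and $u\sqrt N$ have finite positive limits. Assume that $N(b_i-u)_+^2\le4p_e$ for every wrong synapse whenever $m\ge\sqrt N$. Then for every $\varepsilon>0$, with high probability,*
$$
T\ge(1-\varepsilon)\,\frac Hu\,\log^*N .
$$

*Proof.* We may assume that $\varepsilon<1$. Put $\ell=\varepsilon H/2$, $n=\lfloor(H-\ell)/u\rfloor=O(N)$ and $t_j=t_0+jn$. By (16), with high probability $Z_{t_0}(-H)\ge z_0$ for a constant $z_0>0$, which we may take as small as we like. Define $z_{j+1}=\exp(-z_j^{-2})$.

Suppose that $Z_{t_j}(-H)\ge z_j\ge N^{-1/10}$. We apply Lemma 8 twice on $[t_j,t_{j+1}]$.

The first front starts at $-H$ and moves at speed $u$. Its right end stays at or below 0, so it counts only wrong synapses. Condition (15) holds with $\Lambda=4$ for as long as $m\ge\sqrt N$. By induction on $t$, throughout the window we have
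$$
m(t)/N\ge e^{-(C+4)n/N}z_j-N^{-1/8}\ge\gamma z_j\ge N^{-1/2}.
$$
In particular the problem is not solved in this window, and $p_e\ge\gamma z_j/2$ throughout it.

The second front stays at $-H$. By the bound just obtained, (15) holds with $\Lambda=C/z_j$. If $z_0$ is small enough, it follows that
$$
Z_{t_{j+1}}(-H)\ge z_je^{-C/z_j}-N^{-1/8}\ge2z_{j+1}-N^{-1/8}.
$$
This is at least $z_{j+1}$, provided that $z_{j+1}\ge N^{-1/10}$.

The numbers $Y_j=4z_j^{-2}$ satisfy $Y_{j+1}=4e^{Y_j/2}\le e^{Y_j}$. The induction therefore continues for $\log^*N-O(1)$ windows, and each window fails with probability at most $2/N$. Thus $T\ge n(\log^*N-O(1))$ with high probability. ∎

By Lemma 2(c), the proposition applies to CP+R and SBPI with $H=K$ and $u=v_-$. This completes the proof of Theorem 2. ∎

## 8 Other schedules and unbounded hidden variables

One might try to do better by changing the reinforcement rate during learning, or by making it depend on the hidden state. Within the class of weak rules this cannot improve the order of the solving time, and removing the bound makes it worse.

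**Theorem 3.** *Fix $c>0$, and let the initial state be independent of the teacher. In (a)–(c), the bound holds with high probability for some $\gamma>0$.*

*(a) Every weak rule with $c\sqrt N\le K\le\infty$ has $T\ge\gamma N\log^*N$.*

*(b) Every weak rule with $K=\infty$ has $T\ge\gamma N\sqrt{\log N}$.*

*(c) CP+R with fixed $\kappa\ge1$ and $c\sqrt N\le K\le\infty$ has $T\ge\gamma N\log N$.*

*(d) For CP+R and SBPI with $0<\kappa<1$, $K=\infty$ and $|h_i(0)|=1$, the ratio $T/(N\sqrt{\log N})$ is bounded in probability.*

Parts (b) and (d) prove the scaling predicted in [1] for BPI, and extend it to the whole range of $\kappa$.

*Proof.* (a) For a weak rule, $b_i\le u:=2(1+B)N^{-1/2}$. Apply Proposition 9 with this $u$ and with $H=c\sqrt N$.

(b) Take $\ell=\sqrt N$ and $H=\varepsilon\sqrt{N\log N}$. For a small constant $\varepsilon$, (16) gives $Z_{t_0}(-H)\ge N^{-1/20}$. Now move the front at the speed $u$ of part (a), so that (15) holds with $\Lambda=0$. For the next $\lfloor(H-\ell)/u\rfloor$ steps, Lemma 8 gives
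$$
m/N\ge N^{-1/20}e^{-C\sqrt{\log N}}-N^{-1/8}>0 .
$$

(c) Take $H=\ell=c\sqrt N$ in (16), and then keep the front at $-H$. Wrong synapses have $b_i=v_-\le0$, so again $\Lambda=0$. Lemma 8 gives $m(t_0+t)/N\ge\gamma e^{-Ct/N}-N^{-1/8}$, which is positive for $t$ up to a small multiple of $N\log N$.

(d) Let $M_i(t)=\sum_{j<t}(D_i-b_i)$. Then
$$
h_i(t)\ge-1+vt+M_i(t). \tag{17}
$$
By Azuma's inequality, $\mathbb P(h_i(t)<0)\le e^{-v^2t/128}$. Lemma 2(b) and Jensen's inequality then give $\mathbb E\sum_tp_e(t)\le CN$. So $\sum_tp_e(t)\le AN$, except with probability $C/A$.

On this event, as in Lemma 7, each $M_i$ stopped at $T$ has predictable quadratic variation at most $16AN$. By (2) and a union bound, outside a further event of probability $o(1)$, we have $|M_i(t)|\le C\sqrt{AN\log N}$ for all $i$ and all $t\le T$. Then (17) gives $T\le C\sqrt A\,N\sqrt{\log N}$. ∎

## 9 A linear-time algorithm

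The lower bounds rest on the limited speed at which wrong synapses return to the origin. When errors are rare the noise is small, so the neuron can afford larger steps.

We therefore give the neuron one counter $s\in\{1,\dots,K\}$. After each step, it is reset to 1 if there was an error, and is replaced by $\min(s+1,K)$ otherwise. The synaptic update becomes
$$
h_i\to\big[h_i+\lfloor\sqrt s\rfloor\,D_i\big]_K, \tag{18}
$$
with $D_i$ as in CP+R or SBPI. The rule is still local, apart from signals shared by all the synapses, and the output is still computed from the binary weights. Since $s$ is typically of order $1/p_e$, the gain is similar to the root-mean-square normalization used in gradient methods [9].

The analysis also covers multi-layer devices. Let $F$ be a tree of majority gates with $d$ layers, in which the gates of layer $j$ have odd fan-in $N_j$, so that $N=N_1\cdots N_d$. The student outputs $F(w_1\xi_1,\dots,w_N\xi_N)$, and the teacher has the same form. The case $d=1$ is the perceptron. Binary weights on the teacher's internal edges can be absorbed into its leaves, because majority is odd. For CP+R in such a tree, we put $\mu=\prod_j\mu_{N_j}$ and use the error at the output in (1).

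**Theorem 4.** *Fix $d\ge1$ and $0<\kappa<1$. There are constants $c_0$ and $C$, depending only on $d$ and $\kappa$, such that CP+R with the update (18) and $c_0\sqrt N\le K<\infty$ satisfies*
$$
\mathbb P\big(T>jCK\sqrt N\big)\le2^{-j}\qquad(j=1,2,\dots)
$$
*for every teacher and every initial state. The same holds for SBPI when $d=1$. In particular, if also $K=O(\sqrt N)$, then $\mathbb ET=O(N)$.*

By Lemma 1, the order $N$ is optimal.

*Proof.* We first extend the one-step estimates to trees. Since $F$ is monotone, $\mathbb E[\xi_iF(\xi)]$ is the probability that input $i$ is pivotal, which equals $\mu$. Hence Lemma 2(a), the formula for $b_i$, and the bound $p_e\ge\mu$ for $m\ge1$ remain valid. So does Lemma 7, which uses nothing else. We also have $(2/\pi)^{d/2}\le\mu\sqrt N\le1$. We claim that
$$
p_e\le2(m/N)^\theta,\qquad\theta=2^{-d}. \tag{19}
$$
Condition on the set of subtrees of the top gate on which teacher and student disagree. By independence and oddness, the teacher's outputs on the subtrees are still independent uniform signs. By Lemma 2(b) and Jensen's inequality, $p_e\le\sqrt{2\bar p}$, where $\bar p$ is the mean error rate of the subtrees. Induction on $d$ and concavity give (19).

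We now apply Lemma 7 with $\delta=1/4$ and $\bar\eta=\sqrt K$, which is allowed if $c_0\ge16$. Write $G_0=G_{1/4}$, so that $K\sqrt N\le G_0\le CK\sqrt N$. At each error, $\eta_t^2$ is at most the number of steps since the previous error, and at the first error it is at most $K$. Therefore, in a stage of length $n\ge K$,
$$
\mathbb EW=\mathbb E\sum_{t<\tau}\eta_t^2I_t\le n+K\le2n. \tag{20}
$$

*Halving stages.* Start from an $\varepsilon$-good state, with $1/N\le\varepsilon\le1$. Put
$$
u=\varepsilon^{\theta/4}\ge N^{-1/8},\qquad n=\lceil4uG_0\rceil\ge K,\qquad\omega=2n/\sqrt u,\qquad\varepsilon'=\varepsilon/2 .
$$
By (19), $p_e\le4u^4$ before time $\tau$.

Call a step *slow* if $s<u^{-2}$. Since $u^{-2}\le K$, at most $u^{-2}$ slow steps precede the first error, and at most $u^{-2}$ follow each error before the next. The expected number of slow steps before $\tau$ is thus at most $u^{-2}(1+4u^4n)$. By Markov's inequality, their number exceeds $n/2$ with probability at most $2u^{-2}/n+8u^2\le9u^2$.

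Every other step has gain at least $1/(2u)$. Hence, if $\tau=n$ and at most half of the steps are slow, then $G\ge n/(4u)\ge G_0$. The first term of (13) is therefore at most $9u^2$. By (20), the second is at most $\sqrt u$. The exponent in the third has modulus at least
$$
\gamma\min\big\{K/\sqrt{uN},\ \sqrt K\big\}\ge\gamma u^{-1/2}.
$$
So the stage fails with probability at most
$$
9u^2+\sqrt u+4\varepsilon^{-1}e^{-\gamma/\sqrt u}.
$$
Choose $\varepsilon_0=\varepsilon_0(d,\kappa)$ so small that these bounds add up to at most $1/4$ over $\varepsilon=\varepsilon_0,\varepsilon_0/2,\varepsilon_0/4,\dots$. Each stage has length at most $5uG_0$, and $u$ decreases geometrically. The total length until $\varepsilon<1/N$ is thus $O(G_0)$.

*First stage.* From an arbitrary state, apply Lemma 7 with $\varepsilon=1$, $\varepsilon'=\varepsilon_0$, $n=\lceil G_0\rceil$ and $\omega=16n$. The first term of (13) vanishes, because $\eta_t\ge1$. The second is at most $1/8$. The third is at most $2\varepsilon_0^{-1}e^{-\gamma\sqrt{c_0}}$, which is at most $1/8$ when $c_0$ is large.

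From every state of the synapses and of the counter, the problem is therefore solved within $CK\sqrt N$ steps with probability at least $1/2$. The Markov property gives the theorem. ∎

## 10 Summary

We have determined the behaviour of SBPI (with secondary threshold 2) and of CP+R with hidden variables bounded by $c\sqrt N$, for a noiseless binary teacher and fresh uniform patterns. The effect of reinforcement, for $0<\kappa<1$, is to make the critical depth (8) finite. Below that depth, from the initial conditions of Theorem 1, the noise produced by the errors sustains itself for a time exponential in $\sqrt N$. Above it, the inverse error grows as a tower of exponentials, and the solving time is asymptotic to $(K/v_-)\log^*N$.

This order is the best possible for weak rules of depth at least of order $\sqrt N$. With unbounded hidden variables, the best possible order is $N\sqrt{\log N}$. Bounding the hidden variables thus improves the scaling of the solving time, and not only its prefactor. A gain controlled by a single counter removes the remaining factor when $c$ is a large constant.

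Since $\log^*N$ grows extremely slowly, the $O(N)$ term in our upper bound cannot be neglected at any practical size, and the critical depth is the result most accessible to simulations. We have not treated the case $c=c^*$, nor the start from $h_i=\pm1$ below $c^*$ when $\kappa>1/2$. Our results also do not cover noisy labels, correlated inputs, or the repeated presentations of the classification problem.
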